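\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tilt}{\operatorname{tilt}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{Limits of Finite-Step Graph-Proximal Tracking on
Planar Robot Chains under Bounded Driving Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-proximal estimators track a moving network average exactly after finitely many samples. The known guarantee needs a spectral gain condition and has a graph-dependent settling bound. On a chain, the gain condition can be relaxed to a sharp one, or the settling bound can be made independent of the length. We show that, for planar estimates, both are possible together only below an explicit threshold. Measure errors and signals in the flow norm, the dual of total variation. Let the driving signals use at most a fraction $a\in(0,1)$ of the edge gain, and let the initial error be at most $R$ times the product of that gain and the sampling period. In these units, the worst error over all chains after $k$ samples is exactly the $k$th iterate of $r\mapsto\sqrt{((r+a)^2-1)_+}$ at $R$. Settling is therefore uniformly bounded if and only if $R<(1-a^2)/(2a)$. Above this threshold, the worst settling time with at most $N$ agents lies between two powers of $N$, up to a logarithm. Both exponents are $\Theta(a^2)$ as $a\to0$ and $1-\Theta(\sqrt{1-a^2})$ as $a\to1$. A componentwise penalty settles within $\lceil R/(1-a)\rceil$ samples on every chain. The results concern exact proximal solves and time-varying, open-loop driving signals.
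\end{abstract}

\begin{IEEEkeywords}
Dynamic average consensus, finite-time convergence, proximal methods, total variation, multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A robot team that steers its centroid must first agree on where the centroid is. Dynamic average consensus supplies this estimate through neighbor communication \cite{Kia2019}, and discontinuous coupling makes it exact in finite time \cite{Chen2012}. Implicit discretization preserves sliding motion under sampling \cite{Acary2010}, and proximal iterations terminate at sharp minima \cite{Ferris1991}. For a large team, a designer also needs to know how small the coupling gain may be and how long exact agreement then takes.

Choopojcharoen, Selim, Anjum, and Fidan \cite{Source} base a formation controller on a graph-proximal estimator whose edge penalty is the Euclidean norm. Their closed-loop theorem gives exponential convergence from the sample at which the estimators settle. Their Lemma~1 bounds that sample when the edge gain $\beta$ exceeds the Euclidean size of the driving disagreement divided by $\sqrt{\lambda_2}$, where $\lambda_2$ is the algebraic connectivity. This condition is conservative. As Ben-Ameur, Bianchi, and Jakubowicz showed for scalar static problems \cite{BenAmeur2013}, exactness of the penalty is decided by the norm dual to total variation, which we call the flow norm.

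Scalar results suggest that the flow norm should also decide the settling time on a chain. The unforced one-dimensional total variation flow becomes extinct at a time equal to the dual norm of its initial state \cite{Bungert2019}; see \cite{Bonforte2011} for nonnegative data. For a scalar signum protocol with disturbances, tight consensus times in terms of the initial range are given in \cite{Li2025}. For vector states, a pointwise gradient estimate is available in one dimension \cite{Giacomelli2018}, and finite-time convergence conditions are known for direction-preserving and componentwise signum protocols \cite{Wei2017}. We know of no earlier lower bound showing that signals which a chain rejects exactly at consensus can delay its arrival there by a power of its length. We construct such signals and bound their effect.

This paper makes three contributions.
\begin{itemize}
\item \emph{Exact worst-case response}: for planar estimates and signals of flow norm at most $a\beta$, $0<a<1$, we compute the worst flow-norm error over all chains at every sample. A length-independent settling bound exists precisely when the normalized initial error is below $(1-a^2)/(2a)$ (Theorem~\ref{thm:exact}).

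\item \emph{Polynomial slowdown}: above that threshold, open-loop signals force a settling time of order at least $N^{\theta_-}$ on chains with at most $N$ agents, where
\begin{equation}
 \theta_-=\max\bigl\{a^2/43,\ 1-35\sqrt{1-a^2}\bigr\}.
 \label{eq:thetaminus}
\end{equation}
This holds for every smooth gain and extends to minimally rigid graphs of maximum degree four.

\item \emph{Upper bounds of matching order}: on planar chains, the settling time is $O(N^{\theta_+}\log N)$, where
\begin{equation}
 \theta_+=\min\bigl\{10a^2,\ \tfrac2\pi\arcsin a\bigr\}
 \label{eq:thetaplus}
\end{equation}
(Theorem~\ref{thm:power}). The exponent and its distance from one are thus both determined up to constant factors.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:structure} state the problem and rewrite it in cumulative coordinates. Section~\ref{sec:constructions} builds the examples, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:design} draws consequences for design. Section~\ref{sec:conclusion} lists what remains open.

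\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
We write $\abs\cdot$ for the Euclidean norm of one block in $\R^m$, $\norm\cdot$ for that of a stacked vector, and $\norm\cdot_\infty$ for the largest block norm. The set $\Sgn(w)$ is $\{w/\abs w\}$ if $w\ne0$ and the closed unit ball if $w=0$. It acts blockwise on stacked vectors. We set $r_+=\max\{r,0\}$ and identify $\R^2$ with $\mathbb C$ when convenient. A dot always denotes the real inner product.

For a connected graph with $N$ vertices, edge set $\mathcal E$, and incidence matrix $B$, let $\Pi$ subtract the network average from every block. For zero-mean $\eta$, define
\begin{align*}
 \TV(\eta)&=\sum_{(i,j)\in\mathcal E}\abs{\eta_i-\eta_j},\\
 \norm\eta_*&=\min\{\norm\lambda_\infty:(B\otimes I_m)\lambda=\eta\}.
\end{align*}
The \emph{flow norm} $\norm\eta_*$ is the least edge capacity that suffices to cancel $\eta$. It satisfies $\eta\cdot\zeta\le\norm\eta_*\TV(\zeta)$. A \emph{chain} is the path graph on $1,\ldots,N$, with $N\ge2$.

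\subsection{Estimator and signal class}
Fix $T_s>0$, $\beta>0$, and $\alpha\ge0$. The estimator of \cite{Source}, with states $x_i\in\R^m$ and driving signals $f_i$, is
\begin{equation}
 \begin{aligned}
 x[k+1]=\arg\min_x\;&\frac1{2T_s}\norm{x-x[k]-T_sf[k]}^2\\
 &+\sum_{(i,j)\in\mathcal E}\Bigl(\frac\alpha2\abs{x_i-x_j}^2+\beta\abs{x_i-x_j}\Bigr).
 \end{aligned}
 \label{eq:prox}
\end{equation}
Formation control uses $m=2$. The disagreement is $\eta=\Pi x$, and the \emph{settling index} $K$ is the first $k$ with $\eta[k]=0$. Lemma~1 of \cite{Source} assumes
\begin{equation}
 \norm{\Pi f[k]}\le\Delta<\beta\sqrt{\lambda_2}
 \label{eq:spectral}
\end{equation}
and gives $K\le\lceil\norm{\eta[0]}^2/(T_s(\beta\sqrt{\lambda_2}-\Delta))^2\rceil$. We use a larger signal class.

\begin{assumption}[Load and initial error]\label{ass:load}
For some $a\in[0,1)$ and $R>0$,
\[
 \norm{\Pi f[k]}_*\le a\beta\quad(k\ge0),\qquad
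 \norm{\eta[0]}_*\le RT_s\beta .
\]
\end{assumption}

We call $a$ the \emph{load}, and we call a run \emph{admissible} if it satisfies Assumption~\ref{ass:load}. The least-squares flow shows that \eqref{eq:spectral} implies the load bound with $a=\Delta/(\beta\sqrt{\lambda_2})$. The next lemma adapts the standard arguments of \cite{Ferris1991,BenAmeur2013}. It shows that load one is the true limit of exact tracking.

\begin{lemma}[Sharp gain condition]\label{lem:gain}
On any connected graph, $\eta[k]=0$ implies $\eta[k+1]=0$ if and only if $\norm{\Pi f[k]}_*\le\beta$. Every admissible run satisfies
\begin{multline}
 \norm{\eta[k+1]}^2+(1-a)T_s\beta\TV(\eta[k+1])\\
 \le\norm{\eta[k]}\norm{\eta[k+1]}.
 \label{eq:energy}
\end{multline}
Hence $\norm{\eta[k+1]}\le(\norm{\eta[k]}-(1-a)T_s\beta\sqrt{\lambda_2})_+$, and $K$ is finite.
\end{lemma}

\begin{proof}
The subdifferential of $\TV$ at zero is the unit ball of $\norm\cdot_*$, which gives the first claim. Pair the optimality condition of \eqref{eq:prox} with $\eta[k+1]$ and discard the nonnegative $\alpha$ term to obtain \eqref{eq:energy}. Finally, $\TV(\eta)\ge\sqrt{\lambda_2}\norm\eta$.
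\end{proof}

\subsection{Problem statement}
Fix $m=2$ and $\alpha,\beta,T_s,a,R$. Taking suprema over all admissible runs on chains with at most $N$ agents, define
\[
 \cK(N)=\sup K,\qquad
 \cP(N)=\sup\,\max_k\frac{\norm{\eta[k]}_*}{T_s\beta}.
\]
We address two questions.
\begin{enumerate}
 \item \textbf{Uniform settling:} for which $(a,R)$ is $\cK(N)$ bounded?
 \item \textbf{Growth:} beyond that range, how fast do $\cK(N)$ and $\cP(N)$ grow?
\end{enumerate}

\section{Cumulative-Error Structure}\label{sec:structure}
\subsection{Profiles and the backward recursion}
A \emph{profile} is a sequence $U_0,\ldots,U_N\in\R^m$ with $U_0=U_N=0$. Its indices are called sites. Write
\[
 (\nabla U)_i=U_i-U_{i-1},\qquad
 (\cL U)_s=2U_s-U_{s-1}-U_{s+1}
\]
for $1\le i\le N$ and $0<s<N$. A site with $(\cL U)_s\ne0$ is a \emph{kink}. A run on a chain defines the profiles
\[
 U_s[k]=\frac1{T_s\beta}\sum_{i\le s}\eta_i[k],\qquad
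 \varphi_s[k]=\frac1\beta\sum_{i\le s}(\Pi f[k])_i .
\]
Flows on a chain are unique, so $\norm\eta_*=T_s\beta\norm U_\infty$. Assumption~\ref{ass:load} becomes $\norm{\varphi[k]}_\infty\le a$ and $\norm{U[0]}_\infty\le R$.

Let $h=T_s\alpha$. Summing the optimality conditions of \eqref{eq:prox} over $i\le s$ gives the equivalent recursion
\begin{equation}
 \begin{gathered}
 U[k]=U[k+1]+v+hw-\varphi[k],\\
 w=\cL U[k+1],\qquad v\in\Sgn(w).
 \end{gathered}
 \label{eq:back}
\end{equation}
It is explicit in reverse time, and $v_s$ is free in the unit ball wherever there is no kink. All our examples are built backward using this freedom.

\begin{lemma}[One-sample bound]\label{lem:max}
Let $\Gamma(r)=\sqrt{((r+a)^2-1)_+}$. In every dimension, an admissible run on a chain satisfies
\[
 \norm{U[k+1]}_\infty\le\Gamma(\norm{U[k]}_\infty).
\]
If $m=1$, then $\norm{U[k+1]}_\infty\le(\norm{U[k]}_\infty+a-1)_+$.
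\end{lemma}

\begin{proof}
Suppose $U=U[k+1]\ne0$, and let $s$ be the first site at which $\abs{U_s}$ attains its maximum $r$. Then $\abs{U_{s-1}}<r$, so $w_s\cdot U_s>0$. By \eqref{eq:back},
\[
 \norm{U[k]}_\infty+a\ge\abs{U_s+(1+h\abs{w_s})v_s}\ge\sqrt{r^2+1}.
\]
For $m=1$, $v_s$ and $U_s$ have the same sign, and the middle term is at least $r+1$.
\end{proof}

In particular,
\begin{equation}
 \norm{U[k]}_\infty\le R+ak,\qquad \cP(N)\le R+a\cK(N).
 \label{eq:linear}
\end{equation}

\subsection{Refinement and the smooth gain}
Call $U^-$ an \emph{$a$-predecessor} of $U$ if $\norm{U^--U-v}_\infty\le a$ for some $v\in\Sgn(\cL U)$, with $v=0$ at the ends. An \emph{$a$-orbit} is a finite sequence of profiles in which each is an $a$-predecessor of the next. Orbits are the solutions of \eqref{eq:back} with $h=0$. The \emph{$M$-fold refinement} $U^{(M)}$ is the profile on $0,\ldots,MN$ that equals $U_s$ at site $Ms$ and is affine in between.

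\begin{lemma}[Realization of orbits]\label{lem:real}
\leavevmode
\begin{enumerate}
 \item Let $U^-$ and $U$ be affine between consecutive \emph{nodes}, a set of sites that contains both ends. If each interior node $s$ has some $v_s\in\Sgn((\cL U)_s)$ with $\abs{U^-_s-U_s-v_s}\le a$, then $U^-$ is an $a$-predecessor of $U$.
 \item Every refinement of an $a'$-orbit is an $a'$-orbit. Suppose $a'<a$ and $\norm{\cL U}_\infty\le W$ along the orbit. For $M\ge hW/(a-a')$, the $M$-fold refinement is the initial part of a run of \eqref{eq:prox} with load $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), extend $v$ affinely between nodes. At the other sites $\cL U=0$, and convexity gives $\abs v\le1$ and $\abs{U^--U-v}\le a$. Refinement divides $\cL U$ by $M$ at the old sites and creates no kinks, so the first claim of 2) follows from 1). For the second, add $hw$ to $\varphi$ in \eqref{eq:back}. This raises the load by at most $hW/M$. Continue the run with $f=0$.
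\end{proof}

\section{Worst-Case Constructions}\label{sec:constructions}
All profiles in this section are planar. The examples add ever finer oscillations in reverse time, a device borrowed from Nash's construction of isometric embeddings \cite{Nash1954}.

\subsection{Exact worst-case response}
Lemma~\ref{lem:max} is nearly tight when every kink is almost perpendicular to the profile. For $P\ne0$, define
\[
 \tilt(P)=\max_{\text{kinks }s}\frac{\abs{P_s\cdot(\cL P)_s}}{\abs{(\cL P)_s}}\le\norm P_\infty .
\]
A small tilt can be restored at every backward step.

\begin{lemma}[Predecessor with small tilt]\label{lem:gadget}
For $\rho>0$ and $\varepsilon\in(0,1]$ there is an integer $M=M(\rho,\varepsilon)$ with the following property. If $0<\norm P_\infty\le\rho$ and $a\in[0,1)$, then $P^{(M)}$ has an $a$-predecessor $P^-\ne0$ with $\tilt(P^-)\le\varepsilon$ and
\[
 \norm{P^-}_\infty\le\sqrt{\norm P_\infty^2+1+2\tilt(P)}-a+\varepsilon .
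\]
\end{lemma}

\begin{proof}
Let $v_s$ be the unit vector along $(\cL P)_s$ at kinks and zero elsewhere, and set $Q=P+v$. Then
\[
 \norm Q_\infty^2\le\norm P_\infty^2+1+2\tilt(P)\le(\rho+1)^2 .
\]
Put $c=\varepsilon/(3\rho+3)\le1/3$. At each interior site, choose an orthonormal pair $e,e'$ with $e\perp Q_s$, $e\cdot v_s\le0$, and $e'\cdot v_s\le0$. The unit vector $y_s=\sqrt{1-c^2}\,e+ce'$ satisfies
\[
 \abs{y_s\cdot Q_s}\le\varepsilon/3,\qquad y_s\cdot v_s\le-c\abs{v_s}.
\]
Whether $\abs{v_s}$ is $0$ or $1$, it follows that $\abs{v_s+cy_s}^2\le1-c^2$.

For $M\ge3$, form $P'$ from $Q^{(M)}$ by adding $cy_s$ at site $Ms+1$ for every interior $s$. Below, the constants in $O(1/M)$ depend only on $\rho$ and $\varepsilon$. The difference $P'-P^{(M)}$ equals $v_s+cy_s+O(1/M)$ at the modified sites and $v^{(M)}$ elsewhere. For large $M$, it therefore belongs to $\Sgn(\cL P^{(M)})$.

The kinks of $P'$ are at $Ms$, $Ms+1$, and $Ms+2$, where $\cL P'$ equals
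\[
 -cy_s+O(1/M),\qquad 2cy_s,\qquad -cy_s .
\]
At these sites, $\abs{P'-Q_s}\le c+O(1/M)$. Hence $\tilt(P')\le\varepsilon/3+c+O(1/M)\le\varepsilon$ for large $M$. Also $\norm{P'}_\infty\le\norm Q_\infty+c$, and Lemma~\ref{lem:max} with $a=h=0$ gives $\norm{P'}_\infty>1$. The profile $P^-=(1-a/\norm{P'}_\infty)P'$ has all the required properties.
\end{proof}

\begin{theorem}[Exact response and settling threshold]\label{thm:exact}
Let $m=2$, $0<a<1$, and $R_*=(1-a^2)/(2a)$. For every $k$, the supremum over all chains and all admissible runs is
\begin{equation}
 \sup\norm{\eta[k]}_*=T_s\beta\,\Gamma^k(R),
 \label{eq:exact}
\end{equation}
where $\Gamma^k$ is the $k$th iterate. Consequently, $\cK(N)$ is bounded if and only if $R<R_*$, and in that case
\[
 \sup_N\cK(N)=\min\{k:\Gamma^k(R)=0\}
 \le\left\lceil\frac{R^2}{1-a^2-2aR}\right\rceil .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:max} and monotonicity of $\Gamma$ give the upper bound in \eqref{eq:exact}. For the converse, suppose $0<r_0<\Gamma^k(R)$. Since $\Gamma(0)=0$, all earlier iterates of $R$ are positive. The increasing map $\Psi(r)=\sqrt{r^2+1}-a$ inverts $\Gamma$ where $\Gamma>0$, so $\Psi^k(r_0)<R$. Choose $a'\in(0,a)$ and $\varepsilon\in(0,1]$ so that
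\begin{equation}
 \tilde\Psi(r)=\sqrt{r^2+1+2\varepsilon}-a'+\varepsilon
 \label{eq:psi}
\end{equation}
also satisfies $\tilde\Psi^k(r_0)<R$.

There is a profile of norm $r_0$ and tilt at most $\varepsilon$. Indeed, apply Lemma~\ref{lem:gadget} with load zero to any profile of norm $r_0$. The result has larger norm by Lemma~\ref{lem:max}, and we scale it down. Starting from this profile, apply Lemma~\ref{lem:gadget} $k$ times with load $a'$, refining the whole orbit each time. The resulting $a'$-orbit starts with norm below $R$ and ends with norm $r_0$. Lemma~\ref{lem:real} turns it into an admissible run, which proves \eqref{eq:exact}.

Finally, $\Gamma(r)^2=(r^2-2a(R_*-r))_+$. If $R\ge R_*$, no iterate falls below $R_*$, so $\cK$ is unbounded. If $R<R_*$, the squared iterates decrease by at least $2a(R_*-R)$ per step until they vanish.
\end{proof}

\subsection{Reduction to bounded initial errors}
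For the growth rate, the size of the initial error does not matter once it exceeds $R_*$. Call $\theta>0$ \emph{attainable} at load $a$ if there are constants $a_0<a$ and $c,\rho,W>0$ such that, for every $n\ge1$, some $a_0$-orbit with at most $2\cdot3^n$ agents
\begin{itemize}
 \item starts with $\norm U_\infty\le\rho$,
 \item has $\norm{\cL U}_\infty\le W$ throughout, and
 \item reaches $\norm U_\infty\ge c\,3^{\theta n}$.
\end{itemize}

\begin{lemma}[Entry from any supercritical error]\label{lem:entry}
If $\theta$ is attainable at load $a$ and $R>R_*$, then $\cP(N)\ge c'N^\theta$ for some $c'>0$ and all $N\ge2$.
\end{lemma}

\begin{proof}
Since $\Psi(R)<R$, we can choose $a'\in[a_0,a)$ and $\varepsilon$ in \eqref{eq:psi} with $\tilde\Psi(R)<R$. Extend the given orbit backward by Lemma~\ref{lem:gadget} with load $a'$. After one step, the norm is at most $\rho+2$ and the tilt is at most $\varepsilon$. The function $r-\tilde\Psi(r)$ is increasing, so each further step lowers the norm by at least $R-\tilde\Psi(R)$ as long as the norm exceeds $R$.

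The number of steps needed to reach norm at most $R$ is thus bounded independently of $n$. So are the refinement factors, including the one in Lemma~\ref{lem:real}. Hence $\cP(C3^n)\ge c\,3^{\theta n}$ for an integer constant $C$. The claim follows because $\cP$ is positive and nondecreasing.
\end{proof}

\subsection{Light load: zigzags on an expanding circle}
The first family consists of polygons that run back and forth along a circle. Their kinks are almost tangential, so the penalty hardly resists a slow expansion of the circle.

\begin{lemma}[Growth under every positive load]\label{lem:circle}
For every $a\in(0,1)$, the exponent $a^2/43$ is attainable.
\end{lemma}

\begin{proof}
Let $\gamma=4a/25$ and $N=3^n$. The level-$j$ nodes are the multiples of $3^{n-j}$. Put $\sigma_s=(-1)^s$; this sign alternates along the nodes of every level. Set $\Theta_0=0$. Let $\Theta_{j+1}$ vanish at the ends, equal $\Theta_j(s)+\sigma_s\gamma$ at interior level-$(j+1)$ nodes, and be affine between these nodes. If $s$ is an interior level-$j$ node and $s'$ is an adjacent level-$j$ node, then
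\begin{equation}
 0\le\sigma_s\bigl(\Theta_j(s)-\Theta_j(s')\bigr)\le3\gamma .
 \label{eq:zigzag}
\end{equation}
This follows by induction. The difference inherited from the previous level has magnitude at most $\gamma$. The new term adds $2\gamma$, or $\gamma$ if $s'$ is an end.

Let $r_n=100/(a\gamma)$ and $r_j=r_n(1-\gamma^2)^{j-n}$. Define $P_j=r_j(e^{\ii\Theta_j}-1)$ at the level-$j$ nodes, with affine interpolation. Use \eqref{eq:zigzag} and
\[
 e^{\ii\vartheta}-e^{\ii\vartheta'}=2\ii\sin\tfrac{\vartheta-\vartheta'}2\,e^{\ii(\vartheta+\vartheta')/2}.
\]
They show that, at an interior node, $(\cL P_j)_s$ lies in the closed convex cone of half-angle $3\gamma/2$ about $\ii\sigma_se^{\ii\Theta_j(s)}$.

In reverse time, move from $P_j$ to $P_{j+1}$ in $\tau_j=\lceil\gamma r_j\rceil$ equal steps. Fix an interior level-$(j+1)$ node $s$, and put $\vartheta=\Theta_j(s)$ and $y=\ii\sigma_se^{\ii\vartheta}$. Both $(\cL P_j)_s$ and $(\cL P_{j+1})_s$ lie in the cone of half-angle $5\gamma/2$ about $y$. Every intermediate profile $U$ therefore has some $v_s\in\Sgn((\cL U)_s)$ with $\abs{v_s-y}\le5\gamma/2$.

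By the linear interpolation error bound, $(P_j)_s$ is within $r_j(3\gamma)^2/8$ of $r_j(e^{\ii\vartheta}-1)$. Moreover, $(P_{j+1})_s=(1-\gamma^2)r_j(e^{\ii(\vartheta+\sigma_s\gamma)}-1)$. Hence
\[
 \abs{(P_{j+1}-P_j)_s-\gamma r_jy}\le\bigl(\tfrac12+2+\tfrac98\bigr)\gamma^2r_j ,
\]
and
\[
 \abs{\frac{(P_{j+1}-P_j)_s}{\tau_j}-v_s}
 \le\frac{29\gamma}8+\frac1{\gamma r_j}+\frac{5\gamma}2\le0.99a .
\]
By Lemma~\ref{lem:real}, we obtain a $0.99a$-orbit from $P_n$ to $P_0$.

Its initial norm is at most $2r_n$. Since $\norm{\nabla P_j}_\infty\le3\gamma r_j3^{j-n}\le3\gamma r_n$, the values of $\cL U$ are bounded independently of $n$. Finally, $\norm{P_1}_\infty=2r_1\sin(\gamma/2)\ge ce^{\gamma^2n}$, and $\gamma^2/\ln3>a^2/43$.
\end{proof}

\subsection{Heavy load: folding tents through the plane}
Rotating the apex of a tent by a half-turn can convert it into three tents of one third the height without changing $\norm{\nabla U}$. When $a$ is close to one, a slightly dissipative version of this motion is admissible.

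\begin{lemma}[Nearly linear growth]\label{lem:fold}
If $0<b=\sqrt{1-a^2}\le1/35$, the exponent $1-21b$ is attainable.
\end{lemma}

\begin{proof}
Let $\varepsilon=7b\le1/5$ and $N=2\cdot3^n$. Fix a large $p_n>0$, depending only on $a$, and define $p_j\in\mathbb C$ by $3p_{j+1}=e^{(1-\ii)\pi\varepsilon}p_j$. Since $e^{\pi\varepsilon}<1.9$, we have $p_n\le\abs{p_j}\le3^{n-j}p_n$. Let $P_j$ consist of $3^j$ symmetric tents of equal width, with apex values $3p_j,-3p_j,3p_j,\ldots$

For $j<n$, each tent has width $6\Lambda$, where $\Lambda=3^{n-j-1}$. For $t\in[0,\pi]$, put
\[
 p(t)=p_je^{(1-\ii)\varepsilon t},\qquad q(t)=p(t)(1+2e^{\ii t}).
\]
Replace the first tent by the piecewise affine profile with values $0,p,q,p,0$ at sites $0,\Lambda,3\Lambda,5\Lambda,6\Lambda$. Repeat this on the other tents with alternating signs. The junctions between tents are not kinks. The profile equals $P_j$ at $t=0$ and $P_{j+1}$ at $t=\pi$.

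By symmetry, it suffices to check the nodes $\Lambda$ and $3\Lambda$. There $\cL U$ equals $p(1-e^{\ii t})/\Lambda$ and $2pe^{\ii t}/\Lambda$, so we may select
\[
 v_\Lambda=-\ii e^{\ii t/2}p/\abs p,\qquad v_{3\Lambda}=e^{\ii t}p/\abs p .
\]
Differentiation gives
\begin{align*}
 \dot p\cdot v_\Lambda&=\varepsilon\abs p\bigl(\cos\tfrac t2+\sin\tfrac t2\bigr)\ge\varepsilon\abs p/2,\\
 \dot q\cdot v_{3\Lambda}&=\varepsilon\abs p\,(2+\cos t-\sin t)\ge\varepsilon\abs p/2,
\end{align*}
and $\abs{\dot p},\abs{\dot q}\le(2+3\sqrt2\varepsilon)\abs p\le3\abs p$.

In reverse time, traverse $[0,\pi]$ in $\tau_j=\lfloor27\pi\abs{p_j}/\varepsilon\rfloor$ equal steps. For large $p_n$, the number $\omega=\pi\abs{p(t)}/\tau_j$ stays in $[\varepsilon/27,2\varepsilon/27]$. At either node,
\[
 \abs{\frac\pi{\tau_j}\dot U_s-v_s}^2\le1-\varepsilon\omega+9\omega^2
 \le1-\frac{2\varepsilon^2}{81}=1-\frac{98}{81}b^2<a^2 .
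\]
The actual increment differs from $\pi\dot U_s/\tau_j$ by $O(\abs{p_j}/\tau_j^2)=O(1/p_n)$. For large $p_n$, Lemma~\ref{lem:real} thus gives an $a_0$-orbit from $P_n$ to $P_0$, with $a_0<a$ independent of $n$.

The initial norm is $3p_n$, and every slope has magnitude $\abs{p(t)}/\Lambda\le6p_n$. The final norm is $3p_n(3e^{-\pi\varepsilon})^n$, and $7\pi/\ln3<21$.
\end{proof}

\section{Growth-Rate Analysis}\label{sec:analysis}
There are two upper bounds. Complex interpolation gives the right order near full load (Section~\ref{sec:interp}). A weighted energy, with a weight adapted to the current profile, gives the right order near zero load (Sections~\ref{sec:local} and~\ref{sec:capacity}).

Throughout, the run is admissible with $0<a<1$, and $u[k]=\nabla U[k]=\eta[k]/(T_s\beta)$. Constants may depend on $a$, $R$, and $h$, but not on $N$ or on the run. For one sample, write $U=U[k]$, $u=u[k]$, $w=\cL U$, and $D=U[k-1]-U[k]$. By \eqref{eq:back},
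\begin{equation}
 w_s\cdot D_s\ge(1-a)\abs{w_s},\qquad \abs{D_s}\le1+a+h\abs{w_s}.
 \label{eq:D}
\end{equation}
We have $\norm{u[0]}\le2R\sqrt N$. Because $u$ has zero mean, $\TV(u)\ge\norm u_\infty\ge\norm u/\sqrt N$. Hence \eqref{eq:energy} gives
\begin{equation}
 \norm{u[k]}\le\frac{\norm{u[0]}}N
 \quad\Longrightarrow\quad
 K\le k+\left\lceil\frac{2R}{1-a}\right\rceil .
 \label{eq:finish}
\end{equation}

\subsection{Interpolation bound}\label{sec:interp}
We view a given run as a linear time-varying system and embed it in an analytic family, following Stein's interpolation method \cite{Stein1956}.

\begin{lemma}[Peak bound in the plane]\label{lem:stein}
Let $m=2$ and $\psi=\arcsin a$. Then $\cP(N)\le RN^{2\psi/\pi}$ and $\cK(N)=O(N^{2\psi/\pi}\log N)$.
\end{lemma}

\begin{proof}
At a kink, $D_s$ lies within distance $a$ of $(1+h\abs{w_s})w_s/\abs{w_s}$. Thus $w_s=c_sD_s$ for a complex number $c_s$ with $\abs{\arg c_s}\le\psi$. At the other interior sites, take $c_s=0$. With $C_k=\operatorname{diag}(c_s)$,
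\begin{equation}
 (\cL+C_k)U[k]=C_kU[k-1],
 \label{eq:ltv}
\end{equation}
where $\cL$ is regarded as a positive definite matrix on the interior sites.

For $0\le\operatorname{Re}z\le\pi/2$, replace each nonzero $c_s$ by $\abs{c_s}\exp(\ii z\arg(c_s)/\psi)$. All entries of $C_k(z)$ have nonnegative real part, so $\cL+C_k(z)$ is invertible. Starting from the same $U[0]$, \eqref{eq:ltv} defines profiles $U^z[k]$ that are holomorphic in $z$, and $U^\psi[k]=U[k]$.

On the whole strip, \eqref{eq:ltv} gives $\cL U^z[k]\cdot(U^z[k-1]-U^z[k])\ge0$. Hence $\norm{\nabla U^z[k]}$ is nonincreasing in $k$, and
\[
 \norm{U^z[k]}_\infty\le\tfrac12\sqrt N\norm{u[0]}\le RN .
\]
On $\operatorname{Re}z=0$, the matrix $C=C_k(z)$ is real and nonnegative. Then $(\cL+C)^{-1}$ is entrywise nonnegative and $(\cL+C)\bm1\ge C\bm1$, so the rows of $(\cL+C)^{-1}C$ sum to at most one. Thus $\norm{U^z[k]}_\infty\le R$ on this line. Hadamard's three-lines theorem, applied at each site, gives the peak bound.

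Since $\TV(u)\ge\norm u^2/\cP(N)$, \eqref{eq:energy} shows that each sample divides $\norm u$ by at least $1+(1-a)/\cP(N)$. Now apply \eqref{eq:finish}.
\end{proof}

\subsection{Uniform decay of individual errors}\label{sec:local}
For a positive weight $G_0,\ldots,G_N$, set $g_i=(G_i^2+G_{i-1}^2)/2$, and let $\langle u,u'\rangle_g=\sum_ig_iu_i\cdot u_i'$, with norm $\norm\cdot_g$. For every profile $Y$, summation by parts gives
\begin{multline}
 \langle u,\nabla Y\rangle_g=\sum_sG_s^2\,w_s\cdot Y_s\\
 -\sum_i(G_i^2-G_{i-1}^2)\,u_i\cdot\frac{Y_i+Y_{i-1}}2 .
 \label{eq:parts}
\end{multline}
We first use exponential weights, as in heat-kernel estimates \cite{Davies1989}, to show that the smooth term $hw$ becomes negligible.

\begin{lemma}[Length-independent decay]\label{lem:local}
If $a\le1/10$, then $\norm{u[k]}_\infty=O(1/k)$.
\end{lemma}

\begin{proof}
Take $G_s^2=e^{-\abs{s-s_0}/\ell}$ with $\ell\ge1$. Then $\abs{G_i^2-G_{i-1}^2}\le g_i/\ell$ and $\sum_ig_i\le4\ell$. The last sum in \eqref{eq:parts} therefore has magnitude at most $2\norm Y_\infty\norm u_g/\sqrt\ell$.

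Put $R_k=R+ak$ and $S=\sum_sG_s^2\abs{w_s}$. By \eqref{eq:linear}, $\norm U_\infty\le R_k$ and $\norm D_\infty\le2R_k$. Taking $Y=U$ and $Y=D$ yields
\begin{align*}
 \norm u_g^2&\le R_kS+2R_k\norm u_g/\sqrt\ell,\\
 \langle u,u[k-1]\rangle_g&\ge\norm u_g^2+(1-a)S-4R_k\norm u_g/\sqrt\ell .
\end{align*}
Eliminating $S$ and using the Cauchy--Schwarz inequality gives
\[
 \Bigl(1+\frac{1-a}{R_k}\Bigr)\norm{u[k]}_g\le\norm{u[k-1]}_g+\frac{4R_k+2}{\sqrt\ell}.
\]
The product of the first $k$ factors on the left is at least $ck^{(1-a)/a}\ge ck^9$, and $\norm{u[0]}_g\le4R\sqrt\ell$. Hence $\norm{u[k]}_g=O(\sqrt\ell\,k^{-9}+k^2/\sqrt\ell)$, uniformly in $\ell$ and $s_0$. Choose $\ell=k^6$, and note that $g_i\ge1/2$ when $s_0=i$.
\end{proof}

\subsection{Adaptive weighted energy}\label{sec:capacity}
For $\delta>0$, define
\begin{align*}
 E(G,U)&=\norm{\nabla G}^2+\delta^2\norm{\nabla U}_g^2,\\
 V_\delta(U)&=\min\bigl\{E(G,U):G_s\ge e^{\delta^2\abs{U_s}^2/2}\ \text{for all }s\bigr\}.
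\end{align*}
Every feasible weight is at least one, and the constant weight $e^{\delta^2\norm U_\infty^2/2}$ is feasible. Therefore
\begin{equation}
 \delta^2\norm u^2\le V_\delta(U)\le\delta^2e^{\delta^2\norm U_\infty^2}\norm u^2 .
 \label{eq:sandwich}
\end{equation}
A radial kink lowers the obstacle, while a tangential kink dissipates energy. The next lemma combines these two effects.

\begin{lemma}[One-sample contraction]\label{lem:cap}
Suppose $\norm U_\infty\le r$ and $\norm D_\infty\le d$, and put $\kappa=\delta^2ar$. If $2\delta d<1$ and $2\kappa<1$, then $V_\delta(U+D)\ge A\,V_\delta(U)$, where
\[
 A=(1-2\delta d)(1-2\kappa)+4\delta(1-\kappa)\sqrt{(1-a)(1-2\delta d)} .
\]
\end{lemma}

\begin{proof}
Let $H$ and $G$ be minimizing weights for $U$ and $U+D$, respectively, and put $F_s=e^{\delta^2\abs{U_s}^2/2}$. Half the gradient of $E(\cdot,U)$ at $H$ is
\[
 \nu_s=\sum_{s'\sim s}\Bigl(H_s-H_{s'}+\frac{\delta^2}2\abs{U_{s'}-U_s}^2H_s\Bigr),
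\]
where $s'$ ranges over the sites adjacent to $s$. By optimality, $\nu\ge0$, and $H_s=F_s$ on the set $I=\{s:\nu_s>0\}$. In particular, $V_\delta(U)=\sum_I\nu_sF_s$.

For $s\in I$, convexity of the exponential gives
\[
 H_{s'}\ge F_s\Bigl(1+\delta^2U_s\cdot(U_{s'}-U_s)+\frac{\delta^2}2\abs{U_{s'}-U_s}^2\Bigr).
\]
Thus $0<\nu_s\le\delta^2F_s\,U_s\cdot\sum_{s'\sim s}(U_s-U_{s'})$. It follows that $s$ is an interior kink with $U_s\cdot w_s\ge\nu_s/(\delta^2F_s)>0$. By \eqref{eq:back}, $U_s\cdot D_s\ge U_s\cdot w_s/\abs{w_s}-ar$. Hence
\begin{equation}
 G_s\ge F_s(1+\delta^2U_s\cdot D_s)\ge(1-\kappa)F_s+\frac{\nu_s}{\abs{w_s}},\quad s\in I .
 \label{eq:contact}
\end{equation}
Since $E(\cdot,U)$ is convex, $E(G,U)\ge V_\delta(U)+2\sum_I\nu_s(G_s-F_s)$, and so
\begin{equation}
 E(G,U)\ge(1-2\kappa)V_\delta(U)+2\sum_I\frac{\nu_s^2}{\abs{w_s}} .
 \label{eq:obstacle}
\end{equation}

Next, $V_\delta(U+D)\ge E(G,U)+2\delta^2\langle u,\nabla D\rangle_g$. Because $\abs{G_i^2-G_{i-1}^2}\le2\sqrt{g_i}\abs{(\nabla G)_i}$, the last sum in \eqref{eq:parts} with $Y=D$ has magnitude at most
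\[
 2d\norm{\nabla G}\norm u_g\le d\,E(G,U)/\delta .
\]
With \eqref{eq:D}, this gives
\[
 V_\delta(U+D)\ge(1-2\delta d)E(G,U)+2\delta^2(1-a)\sum_IG_s^2\abs{w_s}.
\]
Insert \eqref{eq:obstacle}, and use $G_s\ge(1-\kappa)F_s$ from \eqref{eq:contact}. For each $s\in I$,
\begin{multline*}
 2(1-2\delta d)\frac{\nu_s^2}{\abs{w_s}}+2\delta^2(1-a)(1-\kappa)^2F_s^2\abs{w_s}\\
 \ge4\delta(1-\kappa)\sqrt{(1-a)(1-2\delta d)}\,\nu_sF_s .
\end{multline*}
Summing over $I$ completes the proof.
\end{proof}

\begin{theorem}[Polynomial growth above the threshold]\label{thm:power}
Let $m=2$, $0<a<1$, and $R>(1-a^2)/(2a)$. For every $\alpha\ge0$ and $\beta,T_s>0$, there are constants $c,C>0$, depending only on $a$, $R$, and $T_s\alpha$, such that for all $N\ge2$,
\[
 cN^{\theta_-}\le\cP(N)\le R+a\cK(N)\le CN^{\theta_+}\log N .
\]
The exponents are given by \eqref{eq:thetaminus} and \eqref{eq:thetaplus}, and each $\theta\in\{\theta_-,\theta_+\}$ satisfies
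\[
 \frac1{43}\le\frac\theta{a^2}\le10,\qquad
 \frac2\pi\le\frac{1-\theta}{\sqrt{1-a^2}}\le35 .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:entry}--\ref{lem:fold} give the lower bound, since the second entry of \eqref{eq:thetaminus} is negative outside the range of Lemma~\ref{lem:fold}. The middle inequality is \eqref{eq:linear}. Lemma~\ref{lem:stein} gives the exponent $\frac2\pi\arcsin a$, which is at most $a$ and hence at most $10a^2$ when $a\ge1/10$. It remains to prove $\cK(N)=O(N^{10a^2})$ for $a\le1/10$.

On the samples $k<j\le2k$, use $\delta=3/(16a^2k)$. By \eqref{eq:linear}, \eqref{eq:D}, and Lemma~\ref{lem:local}, Lemma~\ref{lem:cap} applies for large $k$ with $r=R+aj$ and $d=1+a+O(1/k)$. Its factor satisfies
\[
 \ln A=\bigl(4\sqrt{1-a}-2(1+a)\bigr)\delta-2\delta^2a^2j+O(k^{-2}).
\]
The coefficient of $\delta$ exceeds $1.59$. Summing over $j$ and using \eqref{eq:sandwich} at samples $k$ and $2k$ gives $\norm{u[2k]}^2\le e^{-X}\norm{u[k]}^2$, where
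\[
 X=1.59\,\delta k-3\delta^2a^2k^2-\delta^2a^2k^2-O(1/k).
\]
Since $1.5\,\delta k-4\delta^2a^2k^2=9/(64a^2)$, we have $X\ge9/(64a^2)$ for all $k\ge k_0$, with $k_0$ independent of $N$.

After $J=\lceil\frac{128}9a^2\ln N\rceil$ doublings, $\norm{u[2^Jk_0]}\le\norm{u[0]}/N$. Because $\frac{128}9\ln2<10$, \eqref{eq:finish} gives $\cK(N)=O(N^{10a^2})$.

The bounds just proved force $\theta_-\le\theta_+$. The last claim then follows from the definitions and from $1-\frac2\pi\arcsin a\ge\frac2\pi\sqrt{1-a^2}$.
\end{proof}

\begin{remark}[What grows]
The Euclidean disagreement never increases, by \eqref{eq:energy}. The examples move a shrinking error to ever longer spatial scales, where partial sums are large and bounded edge forces need many samples to remove it. The quantities that grow are these partial sums and the time to \emph{exact} agreement.
\end{remark}

\section{Consequences for Estimator Design}\label{sec:design}
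\subsection{Gain and sampling period}
The conservative condition \eqref{eq:spectral} excludes the slowdown.

\begin{corollary}[Uniform settling under the spectral condition]\label{cor:spectral}
On any chain and in any dimension, suppose \eqref{eq:spectral} holds and $\norm{\eta[0]}_*\le RT_s\beta$. With $a=\Delta/(\beta\sqrt{\lambda_2})$,
\[
 K\le\bigl\lceil\lceil R^2\rceil/(1-a)\bigr\rceil .
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:max}, the unforced run from $\eta[0]$ vanishes by sample $K_0=\lceil R^2\rceil$. The proximal map is nonexpansive, so the forced run has $\norm{\eta[K_0]}\le K_0T_s\Delta$. By Lemma~\ref{lem:gain}, at most $\lceil K_0a/(1-a)\rceil$ further samples are needed.
\end{proof}

Lemma~\ref{lem:gain} and Corollary~\ref{cor:spectral} are thus two separate improvements of \cite[Lemma~1]{Source}, and Theorem~\ref{thm:exact} says exactly when they can be combined. For planar estimates, load $a\in(0,1)$, and a physical error bound $\norm{\eta[0]}_*\le\rho$, the condition is
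\[
 T_s>\frac{2a\rho}{(1-a^2)\beta}.
\]
With the gains fixed, sampling faster than this critical rate changes the worst-case settling time from bounded to polynomial in the chain length.

\subsection{Choice of edge penalty}
\begin{corollary}[Componentwise penalty]
Replace $\beta\abs{x_i-x_j}$ in \eqref{eq:prox} by $\beta\norm{x_i-x_j}_1$. Under Assumption~\ref{ass:load}, every run on a chain has $K\le\lceil R/(1-a)\rceil$.
\end{corollary}

\begin{proof}
The update splits into scalar updates, each with load $a$ and initial bound $R$. Apply the scalar part of Lemma~\ref{lem:max}.
\end{proof}

This penalty requires a common orientation, which the absolute headings assumed in \cite{Source} provide. The improvement is not due to a larger edge force. In the plane, the gain $\beta/\sqrt2$ keeps the nonsmooth force at most $\beta$, and for $a<1/\sqrt2$ the same proof gives $K\le\lceil\sqrt2R/(1-\sqrt2a)\rceil$.

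\subsection{Rigid communication graphs}
Replace each vertex of an $n$-chain by a triangle and each edge by a perfect matching. The result consists of triangular prisms glued along triangles, so it is generically rigid in the plane. It has $3n$ vertices and $6n-3$ edges, and is therefore minimally rigid, with maximum degree at most four.

If the data are constant on each triangle, then so is the minimizer of \eqref{eq:prox}, by symmetry and uniqueness. On such states, the objective is three times that of the chain. The flow norms also agree: a chain flow can be copied to the three parallel edges, and those edges form a cut. The lower bounds of Theorems~\ref{thm:exact} and~\ref{thm:power} therefore hold when the communication graph is itself minimally rigid.

\section{Conclusion}\label{sec:conclusion}
For the Euclidean graph-proximal estimator on planar chains, we found the exact worst-case response to driving signals bounded in the flow norm. It gives a sharp threshold for length-independent settling. Above the threshold, every positive load permits a polynomial slowdown, with an exponent of order $a^2$ at light load and $1-\Theta(\sqrt{1-a^2})$ at heavy load. On chains, either the spectral gain condition or a componentwise penalty removes the effect.

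We have not determined the exact exponent or the growth rate at $R=R_*$, and the growth-rate upper bounds are proved only for chains. The examples use time-varying, open-loop signals. Whether constant signals, or signals generated by a formation controller, can cause a comparable delay remains open.

\end{document}
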